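# Short Proofs of the Complexity Results for Causal Unit Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit selection asks for an instantiation of some variables $\mathbf U$ of a structural causal model (SCM) that maximizes a weighted sum of counterfactual probabilities. Huang and Darwiche (2023) solve it by variable elimination on an auxiliary *objective model*. Their main technical theorem says that a constrained elimination order of width $w$ for the SCM yields one of width at most $\max(3w+3,|\mathbf U|)$ for the objective model, and at most $3w+3$ if there is a single outcome variable. We give a short, self-contained proof that projects one connected set of nodes onto the SCM. The same argument removes the dependence on $|\mathbf U|$ for any bounded number of outcome variables. We also prove their $\mathrm{NP}^{\mathrm{PP}}$-completeness and NP-completeness results together, without the objective model.

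**Keywords:** unit selection, structural causal models, constrained treewidth

## 1. Introduction

Causal questions are commonly sorted into three levels (Pearl, 2000). An *associational* question asks how often customers who received an offer renewed a subscription. An *interventional* question asks how often they would renew if we sent the offer. A *counterfactual* question asks how many would renew with the offer and leave without it. Li and Pearl (2019) used questions of the third kind to formulate the *unit selection problem*, in which customer profiles, or units, are scored by their likely responses and the best one is sought.

Huang and Darwiche (2023) studied the computational side of this problem for fully specified models. They determined its complexity class, reduced it to an inference problem on an objective model, and bounded the width that governs variable elimination on that model. Later work builds on their construction to treat arithmetic circuits (Huang and Darwiche, 2024) and models with missing parameters (Huang and Darwiche, 2026).

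Most of the proof effort in the 2023 paper goes into the bound on constrained width, and its Appendix I contains the only earlier proof known to us.[^1] That proof passes through three intermediate models. It uses the theorem of Han, Chen and Darwiche (2022) on models with several worlds, two inductions that track neighborhoods during elimination, and a lemma about paths. We replace all of these with one classical description of width, proved here in full, and an argument with two cases. We obtain the same bounds for the same elimination order.

We review causal models in Section 2 and objective models in Section 3. We treat the completeness results in Section 4 and the width bound in Section 5, and conclude in Section 6. The proofs are in the appendix, where Appendices C and D form the entire proof of the main theorem.

[^1]: Huang and Darwiche (2026) also refer to a 2026 review by the same authors, which we have not seen.

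## 2. Structural Causal Models and Counterfactuals

All variables have finitely many states. Bold uppercase letters are sets of variables and bold lowercase letters are their instantiations.

An SCM $G$ is based on a directed acyclic graph. Its roots, the *exogenous* variables, are independent and have given distributions. Every other variable is *endogenous* and is a function of its parents, given by a table. The *family* of a variable consists of the variable and its parents. The event $\mathbf y_{\mathbf x}$ holds at an exogenous instantiation if replacing the functions for $\mathbf X$ by the constants $\mathbf x$ leads to $\mathbf Y=\mathbf y$.

A probability $\Pr(\mathbf y_{\mathbf x},\mathbf w_{\mathbf v}\mid\mathbf e)$ refers to three worlds. Its *triplet model* has three copies of $G$ that share their exogenous variables (Balke and Pearl, 1994; Avin, Shpitser and Pearl, 2005). Evidence $\mathbf e$ is read in the first copy. In the second, $\mathbf X$ is set to $\mathbf x$ and the outcome $\mathbf y$ is read. In the third, $\mathbf V$ is set to $\mathbf v$ and the outcome $\mathbf w$ is read. Our width bounds hold whether or not one deletes the edges into the variables that are set.

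## 3. Objective Functions and Objective Models

Fix a set $\mathbf U$ of exogenous variables, called *unit variables*. We consider objective functions

$$
L(\mathbf u)=\sum_{i=1}^n\lambda_i\Pr(\mathbf y^i_{\mathbf x^i},\mathbf w^i_{\mathbf v^i}\mid\mathbf e^i,\mathbf u),
\qquad \lambda_i\ge0,\quad\sum_{i=1}^n\lambda_i=1. \tag{1}
$$

The treatment variables $\mathbf X^i,\mathbf V^i$, the outcome variables $\mathbf Y^i,\mathbf W^i$ and the evidence variables $\mathbf E^i$ are endogenous. Within a term, treatments and outcomes are disjoint. Throughout, $\mathbf u$ ranges over the instantiations for which all conditioning events have positive probability. The two definitions and the theorem in this section are due to Huang and Darwiche (2023).

**Definition 1 (Unit Selection and Reverse-MAP).** *Unit selection* is the problem of maximizing $L(\mathbf u)$. *Reverse-MAP* is the problem of maximizing $\Pr(\mathbf e_1\mid\mathbf u,\mathbf e_2)$ over $\mathbf u$, where $\mathbf U,\mathbf E_1,\mathbf E_2$ may be any disjoint sets of variables in an SCM.

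**Definition 2 (Objective Model).** The *objective model* $G'$ for $G$ and $L$ is built in two steps.

1. Take one triplet model for each term of (1). These are the *components* of $G'$. They share the nodes $\mathbf U$ and no others.
2. Add a root $H$ whose states $h_1,\dots,h_n$ have probabilities $\lambda_1,\dots,\lambda_n$. In component $i$, make $H$ a parent of the second copy of $\mathbf Y^i$ and the third copy of $\mathbf W^i$. These nodes follow their original functions if $H=h_i$, and take the values $\mathbf y^i,\mathbf w^i$ otherwise.

This construction turns unit selection into Reverse-MAP.

**Theorem 3.** *Let $\mathbf y,\mathbf w,\mathbf x,\mathbf v,\mathbf e$ collect the instantiations in (1), each placed in its own component and world. Then $L(\mathbf u)={\Pr}'(\mathbf y,\mathbf w\mid\mathbf x,\mathbf v,\mathbf e,\mathbf u)$, where ${\Pr}'$ is the distribution of $G'$.*

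The theorem explains why the width of $G'$ matters, so we prove it in Appendix A. None of our other proofs uses it.

## 4. The Complexity of Unit Selection by Counting

The decision versions of the problems in Definition 1 have rational parameters and weights. They ask whether the objective exceeds a given rational threshold at some $\mathbf u$.

**Theorem 4 (Huang and Darwiche, 2023).** *The decision versions of unit selection and Reverse-MAP are $\mathrm{NP}^{\mathrm{PP}}$-complete. Both are NP-complete when $\mathbf U$ is the set of all exogenous variables.*

The original proof classifies Reverse-MAP in each of the two settings and transfers the results through the objective model. The transfer can be skipped. Every event in (1) can be checked from an exogenous instantiation, so its probability can be counted on $G$ itself. Appendix B obtains all four statements from this observation and one hardness instance. That instance is the formula encoding of Park and Darwiche (2004), which the original proof also uses.

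## 5. The Cost of Unit Selection using Variable Elimination

The algorithm of Huang and Darwiche (2023) solves Reverse-MAP in time exponential in the width of an elimination order that places $\mathbf U$ last. We describe width in terms of connected sets in Section 5.1, and apply this description to objective models in Section 5.2.

### 5.1 Width using Connected Sets

The *moral graph* of an SCM is the undirected graph that joins two variables when they belong to a common family. To *eliminate* a node is to make its neighbors pairwise adjacent and then delete it. The *width* of an order is the largest number of neighbors that a node has when it is eliminated. An order is *$\mathbf U$-constrained* if the variables $\mathbf U$ come last. The least width of such an order on the moral graph is the *$\mathbf U$-constrained treewidth*.

Width can be read from the initial graph without performing any elimination.

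**Definition 5 (Frontier).** Consider an undirected graph with ordered nodes. A set $K$ of nodes is *connected* if it is nonempty and induces a connected subgraph. Its *frontier* $\partial K$ consists of the nodes that are adjacent to some node of $K$ and come after every node of $K$.

For example, take the cycle $A,B,C,D$ in alphabetical order. The frontier of $\{A,B\}$ is $\{C,D\}$, and these are the neighbors of $B$ once $A$ has been eliminated.

**Lemma 6.** *The width of an order is the maximum of $|\partial K|$ over connected sets $K$.*

This lemma, proven in Appendix C, is a form of the path criterion of Rose, Tarjan and Lueker (1976). Equivalent descriptions of width appear in Bodlaender et al. (2012) and Grohe et al. (2016). The original proof of Theorem 8 below uses a special case of the criterion for one step. Our observation is that the criterion suffices for the whole theorem.

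### 5.2 Bounding the Width of Objective Models

We use the same order as Huang and Darwiche (2023).

**Definition 7.** Let $\pi$ be a $\mathbf U$-constrained order for $G$. The *corresponding order* $\pi'$ for $G'$ replaces each non-unit variable of $\pi$ by a consecutive list of all its copies, and places $H$ immediately before $\mathbf U$.

The arrangement within each list will not matter. We can now state the main theorem.

**Theorem 8 (Huang and Darwiche, 2023).** *Let $\pi$ be a $\mathbf U$-constrained order for $G$ of width $w$, and let $w'$ be the width of the corresponding order $\pi'$ for $G'$. Then*

$$w'\le\max(3w+3,\ |\mathbf U|).$$

*If the objective function has a single outcome variable, then $w'\le3w+3$.*

Choosing $\pi$ of least width gives the following.

**Corollary 9.** *The same bounds hold when $w$ and $w'$ are the $\mathbf U$-constrained treewidths of $G$ and $G'$.*

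The proof in Appendix D maps each copy back to the variable it copies. A connected set that avoids the shared nodes $\mathbf U\cup\{H\}$ is confined to one component, where this map is at most three-to-one. This gives $3w+3$ and explains why $n$ is absent from the bound. A connected set that contains a shared node has only unit variables in its frontier, which gives $|\mathbf U|$. If there is a single outcome variable $Y$, we treat $H$ as one more copy of $Y$, and $|\mathbf U|$ drops to $w$.[^2]

[^2]: At this point the original proof applies a lemma in which $H$ has exactly one child, although $H$ points to two copies of $Y$ in each triplet model. The present argument does not depend on the number of children.

The method gives two further bounds, proven in Appendix E. The first strengthens Theorem 8 and is new as far as we know. The second is the unconstrained bound of Huang and Darwiche (2023).

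**Theorem 10.**

*(a) In the setting of Theorem 8, suppose the objective function has $k\ge1$ distinct outcome variables in total. Then $w'\le\max\bigl(3w+3,\ \min(kw,|\mathbf U|)\bigr)$.*

*(b) Let $\pi$ be any order for $G$, of width $w$. Replacing each non-unit variable by its copies and placing $H$ last gives an order for $G'$ of width at most $3n(w+1)$.*

In particular, the bound $3w+3$ holds for up to three outcome variables.

The term $kw$ cannot be reduced in general. Let $G$ consist of $k$ outcome variables, each with its own $w$ unit variables as parents, and let $L(\mathbf u)=\Pr(y_1,\dots,y_k\mid\mathbf u)$. Every $\mathbf U$-constrained order for $G$ has width $w$. In the moral graph of $G'$, however, $H$ is adjacent to all $kw$ unit variables and must be eliminated before them.

## 6. Conclusion

We reproved the complexity results of Huang and Darwiche for unit selection. The completeness results follow from counting on the given SCM. The width bounds follow from projecting a connected set of the objective model onto the SCM. The projection also shows that the objective model has bounded constrained treewidth whenever the SCM does and the number of outcome variables is bounded.

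## Appendix A. Proof of Theorem 3

Fix $\mathbf u$ and the treatments, and let $\mathbf R^i$ be the copies of the non-unit exogenous variables in component $i$. Then $H,\mathbf R^1,\dots,\mathbf R^n$ are independent, and the event $\mathbf e^i$ depends only on $\mathbf R^i$. They therefore remain independent given $\mathbf e$, with $H$ keeping its prior and $\mathbf R^i$ having distribution $\Pr(\cdot\mid\mathbf e^i,\mathbf u)$.

When $H=h_i$, component $i$ is an ordinary triplet model and the outcomes in all other components hold by construction. The conditional probability of $\mathbf y,\mathbf w$ is then the $i$-th probability in (1). Averaging over $H$ gives $L(\mathbf u)$. ∎

## Appendix B. Proof of Theorem 4

*Membership.* Both objectives are weighted sums of ratios of probabilities $\Pr(\alpha)$. Each event $\alpha$ includes the condition $\mathbf U=\mathbf u$. It can be checked at an exogenous instantiation $\mathbf r$ by evaluating the SCM in at most three worlds.

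Let $D$ be the product of the denominators of all exogenous parameters. Then $D\Pr(\mathbf r)$ is an integer, and

$$D\Pr(\alpha)=\#\{(\mathbf r,j):\ \alpha\text{ holds at }\mathbf r,\ \ j\in\mathbb Z,\ \ 1\le j\le D\Pr(\mathbf r)\}.$$

This is a #P function, so binary search with a PP oracle computes it. We guess $\mathbf u$, compute these probabilities, check that the conditioning events have positive probability, and compare the objective with the threshold. If $\mathbf U$ is the set of all exogenous variables, only $\mathbf r=\mathbf u$ can contribute and no oracle is needed.

*Hardness.* Given a Boolean formula $F(\mathbf U,\mathbf Z)$, E-MAJSAT asks whether some $\mathbf u$ makes $F(\mathbf u,\mathbf z)$ true for more than half of all $\mathbf z$. This problem is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman, Goldsmith and Mundhenk, 1998), and for $\mathbf Z=\emptyset$ it is SAT.

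View $F$ as an SCM with uniform binary roots $\mathbf U\cup\mathbf Z$, one node for each unary or binary connective, and output $Y$. A double negation ensures that $Y$ is endogenous. Add a childless treatment variable $X$, with states $x,x'$, that copies a root. Setting $X$ does not affect $Y$. Writing $y$ for "$Y$ is true", we get

$$\Pr(y_x,y_{x'}\mid\mathbf u)=\Pr(y\mid\mathbf u)=2^{-|\mathbf Z|}\,\#\{\mathbf z:F(\mathbf u,\mathbf z)\text{ is true}\}.$$

The first expression is a unit selection objective and the second is a Reverse-MAP objective. With threshold $1/2$, this reduces E-MAJSAT to both problems. Taking $\mathbf Z=\emptyset$ reduces SAT to both restricted problems. ∎

## Appendix C. Proof of Lemma 6

We use induction on the number of nodes, the case of one node being clear. Let $X$ be the first node of graph $M$, and let $M_1$ be the result of eliminating it. The width on $M$ is the larger of $|\partial\{X\}|$ and the width on $M_1$. So it suffices to show that the connected sets of $M$ other than $\{X\}$ have the same maximum frontier size as the connected sets of $M_1$.

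Let $K\ne\{X\}$ be connected in $M$. Any path $A-X-B$ can be replaced by the edge $A-B$ of $M_1$. Hence $K\setminus\{X\}$ is connected in $M_1$ and keeps every frontier node of $K$.

Conversely, let $K$ be connected in $M_1$, and add $X$ to it if $X$ has a neighbor in $K$. Any edge $A-B$ created by the elimination can be replaced by the path $A-X-B$, and $X$ precedes all other nodes. Hence the resulting set is connected in $M$ and keeps every frontier node of $K$. ∎

## Appendix D. Proof of Theorem 8

Adjacency refers to the moral graphs of $G$ and $G'$, ordered by $\pi$ and $\pi'$. For a node $A\ne H$ of $G'$, let $\varphi(A)$ be the variable of $G$ that it copies, so $\varphi$ fixes the unit variables. Apart from $H$, the family of $A$ lies in one component and is mapped injectively into the family of $\varphi(A)$. Definitions 2 and 7 thus give three facts.

1. An edge that avoids $H$ lies in one component, and $\varphi$ maps it to an edge.
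2. If $A$ is adjacent to $H$, then $\varphi(A)$ is an outcome variable or a parent of one.
3. If $A$ precedes $B$ and neither is $H$, then $\varphi(A)$ precedes or equals $\varphi(B)$.

Let $K$ be a connected set for $G'$. By Lemma 6, it suffices to bound $|\partial K|$, and every connected set for $G$ has at most $w$ frontier nodes.

**Case 1: $K$ avoids $\mathbf U\cup\{H\}$.** Components overlap only in $\mathbf U$. By Fact 1, $K$ and its neighbors other than $H$ therefore lie in one component, and $\varphi(K)$ is connected. Let $A$ be the last node of $K$. By Fact 3, $\varphi(A)$ is the last node of $\varphi(K)$. Facts 1 and 3 now give

$$\varphi(\partial K\setminus\{H\})\ \subseteq\ \{\varphi(A)\}\cup\partial\varphi(K). \tag{2}$$

The right side has at most $w+1$ variables, which have at most $3(w+1)$ copies in the component. One of these copies is $A$, which is not in $\partial K$. Allowing for $H$, we get $|\partial K|\le3(w+1)-1+1=3w+3$.

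**Case 2: $K$ meets $\mathbf U\cup\{H\}$.** Only unit variables come after a node of $\mathbf U\cup\{H\}$, so $\partial K\subseteq\mathbf U$. This completes the proof of the first bound.

Suppose now that $Y$ is the only outcome variable, and put $\varphi(H)=Y$. By Facts 1 and 2, adjacent nodes have equal or adjacent images, so $\varphi(K)$ is connected. Consider $U\in\partial K$. It comes after every node of $\varphi(K)$, because $\pi$ places the non-unit variables first, including $Y$, and agrees with $\pi'$ on $\mathbf U$. It is also adjacent to the image of its neighbor in $K$. Hence $\partial K\subseteq\partial\varphi(K)$ and $|\partial K|\le w$. Together with Case 1, this proves the second bound. ∎

If the components are twin models, with two worlds each, the same count gives $2w+2$ in place of $3w+3$.

## Appendix E. Proof of Theorem 10

We keep the notation of Appendix D.

(a) We need only show that $|\partial K|\le kw$ in Case 2. Let $\mathbf O$ be the set of outcome variables. If $H\notin K$, let $S=\varphi(K)$, which is connected. If $H\in K$, let $S=\varphi(K\setminus\{H\})\cup\mathbf O$. Each node of $K\setminus\{H\}$ is then joined within that set to a neighbor of $H$. By Facts 1 and 2, each node of $S$ is joined within $S$ to an outcome variable.

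In both situations, $S$ is a union of at most $k$ connected sets. As in Case 2, each $U\in\partial K$ comes after all of $S$ and is adjacent to a node of $S$. It therefore lies in the frontier of one of these sets, which gives $|\partial K|\le kw$.

(b) Facts 1–3 also hold for this order. A connected set $K$ containing $H$ has an empty frontier. For any other connected set, $\varphi(K)$ is connected and (2) holds, as both follow from Facts 1 and 3 alone. Each variable has at most $3n$ copies in $G'$, so the count following (2) gives $|\partial K|\le3n(w+1)$. ∎
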